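\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Submodular Functions on Continuous Domains:\\ Minimization with Fewer Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A submodular function on $[0,1]^n$ need not be convex, but it can be minimized globally through Bach's convex extension to probability measures. For a function that is $1$-Lipschitz for the $\ell_\infty$-norm, his algorithm reaches precision $\eps$ with $O(n^3/\eps^3)$ function evaluations. Later work gives $\tO(n/\eps^6)$, and cutting-plane methods give $\tO(n^2/\eps^2)$. We improve all three bounds. Specifically, (a) we show that the base polytope has an $\ell_1$-diameter bounded independently of the discretization, and that a subgradient of the extension can be sampled at any point from logarithmically many evaluations, (b) we deduce a polynomial-time randomized algorithm with $\tO(n/\eps^2)$ evaluations, (c) we give a deterministic algorithm with $\tO(n^4/\eps)$ evaluations and unrestricted computation between them, and (d) we prove that $n/\eps$ evaluations are necessary, up to a logarithm. Thus the exponent of $n$ in (b) and the exponent of $\eps$ in (c) are both optimal.
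\end{abstract}

\section{Introduction}

A function $H$ on a product of $n$ subsets of $\rb$ is \emph{submodular} when, for all $x$ and $y$,
$$H(x)+H(y)\geqslant H(x\wedge y)+H(x\vee y),$$
with $\wedge$ and $\vee$ the component-wise minimum and maximum~\cite{topkis}. On $\{0,1\}^n$, these are the submodular set-functions, whose minimization is a convex problem by way of the Lov\'asz extension~\cite{lovasz}. Bach~\cite{bach} proved that the same is true on any product of compact sets, once each variable is replaced by a probability measure. In quantitative form, his result states that a submodular function on $[0,1]^n$ which is $L$-Lipschitz for the $\ell_\infty$-norm can be minimized to precision $\eps$ with $O((nL/\eps)^3)$ evaluations~\cite[Section 5.1]{bach}.

Our aim is to find how many evaluations this problem really requires. We first describe the best bounds that we know of, writing $\tO$ for a bound that holds up to a fixed power of the logarithm of the parameters.

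\paragraph{Finite sets.}
A set-function can be minimized with $\tO(n^2)$ evaluations by cutting planes~\cite{lsw}. In fact $O(n^2\log n)$ evaluations give an exact minimizer, as shown by Jiang~\cite{jiang} with exponential computation and recently by Ene and Nguyen~\cite{ene} in strongly polynomial time. For values in an interval of length $M$, Axelrod, Liu and Sidford~\cite{als}, building on~\cite{clsw}, reach precision $\eps$ with $\tO(nM^2/\eps^2)$ evaluations. With $k$ labels per variable, the usual reduction to set-functions~\cite[Section 4.4]{bach} turns the cutting-plane bound into $\tO(n^2k^2)$. Such functions are also called Monge arrays, and the divide-and-conquer search of Aggarwal and Park~\cite{ap} uses $k(\log k)^{n-O(1)}$ evaluations. This is nearly linear in $k$ for fixed $n$, but exponential in $n$.

\paragraph{Continuous domains.}
A grid with $k\approx L/\eps$ points per variable reduces the Lipschitz problem to the finite one. Cutting planes then need $\tO(n^2(L/\eps)^2)$ evaluations, while~\cite[Theorem 3]{als} gives $\tO(n(L/\eps)^6)$. A nearly linear dependence on the dimension has thus cost four more powers of the precision than for set-functions. Coarser grids for smooth functions are studied in~\cite{iso}.

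\medskip
Our results are as follows.
\begin{itemize}
\item[--] In \mysec{dec}, we write every output of the greedy algorithm as a fixed vector plus a flow of total mass $O(M\log n)$, whatever the number of labels. An edge of this flow can be sampled with $O(\log(nk))$ evaluations.

\item[--] In \mysec{sto}, we obtain a polynomial-time randomized algorithm with $\tO(nk+nM^2/\eps^2)$ evaluations. The labels only add the term $nk$ to the bound of~\cite{als} for set-functions.

\item[--] In \mysec{high}, we give a deterministic algorithm with $O(n^4k\log^6(nkM/\eps))$ evaluations. To our knowledge, this is the first high-precision bound that is both nearly linear in $k$ and polynomial in $n$. It is a bound on evaluations only, and we do not obtain polynomial running time.

\item[--] In \mysec{cont}, we conclude that the Lipschitz problem can be solved with
$$\tO\Big(\min\big\{\,n(L/\eps)^2,\ n^4L/\eps\,\big\}\Big)$$
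evaluations. We also prove a lower bound of order $nL/\eps$, with the loss of one logarithm for randomized algorithms.
\end{itemize}

The properties of the extension that we need are reproved in \mysec{def}. Beyond standard probabilistic inequalities (see, e.g.,~\cite{cbl}), we rely only on classical results of Vapnik--Chervonenkis theory, stated in \mysec{halving}.

\section{Submodular functions and their extension}
\label{sec:def}

Until \mysec{cont}, $H$ is submodular on $\X=\{0,\dots,k-1\}^n$, with $n,k\geqslant 2$. We write $H_*=\min H$, and we are given $M\geqslant\max H-H_*$. An \emph{$\eps$-minimizer} is a point $x$ with $H(x)\leqslant H_*+\eps$. Evaluations are exact, and operations on real numbers, including exponentials, have unit cost. A function is \emph{separable} if it is a sum of functions of one variable.

\paragraph{Greedy algorithm.}
A \emph{step} is a pair $(i,a)$ with $1\leqslant i\leqslant n$ and $1\leqslant a\leqslant k-1$; it raises variable $i$ from $a-1$ to $a$. There are $r=n(k-1)$ steps. An \emph{ordering} $\sigma$ lists all of them, with $(i,a)$ always before $(i,a+1)$. Applying them in turn gives the \emph{chain} $0=y(0)\leqslant\dots\leqslant y(r)$ of $\sigma$. If $e$ is the $s$-th step, we set $w^\sigma(e)=H(y(s))-H(y(s-1))$. This defines the \emph{greedy vector} $w^\sigma$ and the separable function
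$$V^\sigma(x)=H(0)+\sum_{i=1}^n\sum_{a=1}^{x_i}w^\sigma(i,a),$$
which we call a \emph{greedy minorant}. Both are computed with $r+1\leqslant nk$ evaluations. The base polytope $\mathcal{B}(H)$ of~\cite{bach} is the convex hull of the greedy vectors.

\paragraph{Extension.}
Let $\mu=(\mu_1,\dots,\mu_n)$ be probability measures on $\{0,\dots,k-1\}$, and let $\rho_i(a)=\mu_i(\{a,\dots,k-1\})$. Draw $\theta$ uniformly in $(0,1]$, and let $z_\mu\in\X$ be the point reached by applying the steps with $\rho_i(a)\geqslant\theta$. Its $i$-th component has law $\mu_i$. The extension of $H$ is $h(\mu)=\E H(z_\mu)$. An ordering is \emph{compatible} with $\mu$ if $\rho_i(a)$ is non-increasing along it; one is found by sorting. For a separable function $V$, we denote by $\langle V,\mu\rangle$ its expectation under any law with marginals $\mu_1,\dots,\mu_n$.

\begin{proposition}[Properties of the extension \cite{bach}]
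\label{prop:ext}
\leavevmode
\begin{itemize}
\item[(a)] For every ordering, $V^\sigma\leqslant H$, with equality on the chain of $\sigma$.
\item[(b)] If $\sigma$ is compatible with $\mu$, then $z_\mu$ lies on the chain of $\sigma$, and $h(\mu)=\langle V^\sigma,\mu\rangle$.
\item[(c)] The function $h$ is convex.
\end{itemize}
\end{proposition}
\begin{proof}
Fix $x$, and let $(i,a)$ be the $s$-th step. The difference $H(x\wedge y(s))-H(x\wedge y(s-1))$ vanishes if $a>x_i$. Otherwise it is at least $w^\sigma(i,a)$, by submodularity applied to $x\wedge y(s)$ and $y(s-1)$. Summing over $s$ gives $V^\sigma(x)\leqslant H(x)$, and equality on the chain follows by telescoping. For (b), the steps with $\rho_i(a)\geqslant\theta$ form a prefix of $\sigma$, so $H(z_\mu)=V^\sigma(z_\mu)$. By (a) and (b), $h(\mu)=\max_\sigma\langle V^\sigma,\mu\rangle$, which proves (c).
\end{proof}

\section{Decomposition of greedy vectors}
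\label{sec:dec}

For set-functions, the methods of~\cite{clsw,als} use the fact that a difference of two greedy vectors can be sampled by bisection wherever its sign is constant. In~\cite{als}, the current subgradient is a sum of logarithmically many such differences, taken between \emph{past iterates}. This relies on each update changing few entries of $\rho$, which fails when there are many labels. We keep the bisection and the telescoping sum, but we telescope over \emph{blocks of variables}. The resulting sampler does not depend on the past.

\subsection{Interactions along a binary tree}

Split $\{1,\dots,n\}$ recursively into two intervals whose sizes differ by at most one. This gives a binary tree with $n-1$ internal nodes, which lie on $\lceil\log_2n\rceil$ levels. For $A\subset\{1,\dots,n\}$, let $f(A)$ be the value of $H$ at the point equal to $k-1$ on $A$ and to $0$ elsewhere. We write $f(Q\,|\,A)=f(A\cup Q)-f(A)$. By submodularity, this is non-increasing in $A$ among sets disjoint from $Q$.

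Let $B$ be an internal node with left child $P$ and right child $Q$, and let $A$ be the set of indices to the left of $B$. We define
$$c_B=f(Q\,|\,A)-f(Q\,|\,A\cup P)\geqslant0,\qquad C=\sum_Bc_B .$$

\begin{lemma}[Total interaction]
\label{lem:C}
We have $C\leqslant2M\lceil\log_2n\rceil$.
\end{lemma}
\begin{proof}
Let $B_1,\dots,B_m$ be the internal nodes on one level, from left to right, with associated sets $A_s,P_s,Q_s$. Let $U_s=Q_1\cup\dots\cup Q_s$, with $U_0=\varnothing$, and let $W$ be the complement of $U_m$. Then $U_{s-1}\subset A_s$ and $A_s\cup P_s\subset W\cup U_{s-1}$, and all these sets are disjoint from $Q_s$. Hence
\begin{align*}
\sum_{s=1}^mc_{B_s}&\leqslant\sum_{s=1}^m\big[f(Q_s\,|\,U_{s-1})-f(Q_s\,|\,W\cup U_{s-1})\big]\\
&=f(U_m)-f(\varnothing)+f(W)-f(W\cup U_m)\leqslant2M .
\end{align*}
It remains to sum over the levels.
\end{proof}

\subsection{Greedy vectors as flows}

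Let $w^0$ and $V^0$ be the greedy vector and minorant of the \emph{lexicographic} ordering, which raises variable $1$ completely, then variable $2$, and so on. For a node $B$, let $H_B$ be the function of the variables in $B$ obtained by fixing those to the left of $B$ at $k-1$ and those to the right at $0$.

Fix an ordering $\sigma$ and an internal node $B$ with children $P$ and $Q$. Let $e_1,\dots,e_p$ be the steps of the variables in $P$, and $e'_1,\dots,e'_q$ those of the variables in $Q$, each in the order given by $\sigma$. Let $K(s,t)$ be the value of $H_B$ after applying $e_1,\dots,e_s$ and $e'_1,\dots,e'_t$. As is classical for Monge matrices~\cite{bkr}, we consider the mixed differences
$$\pi_B(s,t)=K(s-1,t)+K(s,t-1)-K(s-1,t-1)-K(s,t),$$
for $1\leqslant s\leqslant p$ and $1\leqslant t\leqslant q$. They are non-negative by submodularity, and the mass of a rectangle is given by its four corners:
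\begin{equation}
\label{eq:rect}
\sum_{s_0<s\leqslant s_1}\ \sum_{t_0<t\leqslant t_1}\pi_B(s,t)=K(s_0,t_1)+K(s_1,t_0)-K(s_0,t_0)-K(s_1,t_1).
\end{equation}
In particular, the total mass of $\pi_B$ is $c_B$, which does not depend on $\sigma$. Below, $\delta_e$ is the basis vector of the step $e$.

\begin{theorem}[Flow representation]
\label{theo:flow}
For every ordering $\sigma$,
\begin{equation}
\label{eq:flow}
w^\sigma=w^0+\sum_B\ \sum_{(s,t):\ e'_t\text{ precedes }e_s}\pi_B(s,t)\,\big(\delta_{e'_t}-\delta_{e_s}\big).
\end{equation}
Consequently, $\|w-w^0\|_1\leqslant4M\lceil\log_2n\rceil$ for all $w\in\mathcal{B}(H)$.
\end{theorem}
\begin{proof}
Let $w_B$ be the greedy vector of $H_B$ for the restriction of $\sigma$, extended by zero to the other steps. At the root it equals $w^\sigma$, and its sum over the leaves is $w^0$. Thus $w^\sigma-w^0$ is the sum of $w_B-w_P-w_Q$ over internal nodes.

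The function $H_P$ is $H_B$ with the variables of $Q$ fixed at $0$. So, if exactly $t$ steps of $Q$ precede $e_s$,
$$w_B(e_s)-w_P(e_s)=[K(s,t)-K(s-1,t)]-[K(s,0)-K(s-1,0)]=-\sum_{t'\leqslant t}\pi_B(s,t').$$
The function $H_Q$ is $H_B$ with the variables of $P$ fixed at $k-1$. So, if exactly $s$ steps of $P$ precede $e'_t$,
$$w_B(e'_t)-w_Q(e'_t)=[K(s,t)-K(s,t-1)]-[K(p,t)-K(p,t-1)]=\sum_{s'>s}\pi_B(s',t).$$
Both sums run over the pairs in which the step of $Q$ comes first, which proves \eq{flow}. Hence $\|w^\sigma-w^0\|_1\leqslant2C$, and we conclude by Lemma~\ref{lem:C} and convexity of the norm.
\end{proof}

\subsection{Sampling subgradients}

\begin{proposition}[Unbiased sampler]
\label{prop:sample}
The function $V^0$ and all the $c_B$ can be computed with $nk$ evaluations. Afterwards, for any ordering $\sigma$, one can draw with at most $4\lceil\log_2(nk)\rceil$ evaluations a random separable function $G:\X\to[-C,C]$ such that $\E G=V^\sigma-V^0$.
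\end{proposition}
\begin{proof}
The lexicographic chain has $r+1$ points, and contains three of the four points that define each $c_B$. The total is $r+1+(n-1)=nk$ evaluations.

If $C=0$, take $G=0$. Otherwise, choose $B$ with probability $c_B/C$, and start from the full rectangle of indices of $\pi_B$, whose corner values are known. Cut the current rectangle in half along one side. By \eq{rect}, two new evaluations give the masses of both halves; keep one half, with probability proportional to its mass. After at most $\lceil\log_2p\rceil+\lceil\log_2q\rceil$ cuts, a single cell $(s,t)$ remains. The triple $(B,s,t)$ has probability $\pi_B(s,t)/C$.

Write $e_s=(i,a)$ and $e'_t=(j,b)$. Return $G(x)=C(1_{x_j\geqslant b}-1_{x_i\geqslant a})$ if $e'_t$ precedes $e_s$, and $G=0$ otherwise. The expectation is given by \eq{flow}.
\end{proof}

\section{Stochastic optimization on measures}
\label{sec:sto}

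The samples are bounded in the uniform norm, so we use exponential weights~\cite{cbl} in place of the Euclidean projections of~\cite{bach,als}. The known part $V^0$ is kept exactly, as in regularized dual averaging~\cite{xiao}. If $C=0$, then $H=V^0$, because every point lies on some chain, and the problem is solved. Otherwise, for a number $T$ of iterations, we set $\eta=C^{-1}\sqrt{2n\log(k)/T}$ and proceed as follows.
\begin{itemize}
\item[(1)] For $t=1,\dots,T$, let $\mu^t$ be the marginals of the product distribution on $\X$ proportional to
$$\exp\Big(-\eta\Big[tV^0(x)+\sum_{s<t}G^s(x)\Big]\Big).$$
Find an ordering $\sigma_t$ compatible with $\mu^t$, and draw $G^t$ for $\sigma_t$ by Prop.~\ref{prop:sample}.
\item[(2)] Evaluate $H$ on the chain of an ordering compatible with $\bar\mu=\frac1T\sum_t\mu^t$, and return the best point $\hat x$ of this chain.
\end{itemize}

\begin{theorem}[Nearly linear dependence on the dimension]
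\label{theo:sto}
The algorithm makes at most $2nk+4T\lceil\log_2(nk)\rceil$ evaluations and, with probability at least $1-k^{-n}$,
$$H(\hat x)-H_*\leqslant9M\lceil\log_2n\rceil\sqrt{\frac{n\log k}{T}} .$$
For $\eps\leqslant M$, it therefore finds an $\eps$-minimizer with $O\big(nk+n(M/\eps)^2\log^4(nk)\big)$ evaluations. Each iteration takes $O(nk\log(nk))$ operations.
\end{theorem}
\begin{proof}
The count of evaluations follows from Prop.~\ref{prop:sample}. An iteration updates $nk$ weights, sorts $r$ numbers and forms $O(\log(nk))$ query points, which gives the count of operations.

Let $Z_t=\sum_{x\in\X}\exp\big(-\eta\sum_{s\leqslant t}(V^0+G^s)(x)\big)$, so that $Z_0=k^n$. With $\E_t$ the expectation under the $t$-th product distribution,
$$\log\frac{Z_t}{Z_{t-1}}=\log\E_te^{-\eta G^t}-\log\E_te^{\eta V^0}\leqslant-\eta\langle V^0+G^t,\mu^t\rangle+\frac{\eta^2C^2}{2},$$
by Hoeffding's lemma for the first term and Jensen's inequality for the second. Let $x_*$ be a minimizer of $H$, and set $X_t=\langle V^0+G^t,\mu^t\rangle-(V^0+G^t)(x_*)$. Summing over $t$ and bounding $Z_T$ from below by its term at $x_*$, we get
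$$\sum_{t=1}^TX_t\leqslant\frac{n\log k}{\eta}+\frac{\eta TC^2}{2}=C\sqrt{2Tn\log k}.$$
Given the past, $X_t$ lies in an interval of length $4C$. By Props.~\ref{prop:ext} and~\ref{prop:sample}, its conditional mean is $h(\mu^t)-V^{\sigma_t}(x_*)\geqslant h(\mu^t)-H_*$. The Azuma--Hoeffding inequality then shows that, with probability at least $1-k^{-n}$,
$$\sum_{t=1}^T\big[h(\mu^t)-H_*\big]\leqslant\sum_{t=1}^TX_t+C\sqrt{8Tn\log k}\leqslant3C\sqrt{2Tn\log k}.$$
Finally, $H(\hat x)\leqslant h(\bar\mu)\leqslant\frac1T\sum_th(\mu^t)$ by Prop.~\ref{prop:ext}. The result follows from Lemma~\ref{lem:C} and $6\sqrt2<9$.
\end{proof}

\section{Optimization to high precision}
\label{sec:high}

Cutting-plane methods shrink a volume in dimension $n(k-1)$, and so they call the greedy algorithm about $nk$ times. We shrink instead the number of points of $\X$ that are not yet excluded, whose logarithm is only $n\log k$. The difficulty is to exclude half of an arbitrary set of points with few greedy minorants.

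We work with the following normalized problem, to which minimization is reduced in \mysec{halving}.

\paragraph{Gap problem.}
Given an integer $\kappa\geqslant2$ and a submodular function $F:\X\to[0,2^\kappa]$, either find a point with $F(x)\leqslant3$, or certify that $F\geqslant2$ everywhere.

\medskip
We stop as soon as an evaluation returns a value of at most $3$. In the analysis, we may therefore assume that \emph{all evaluated points satisfy $F>3$}. A greedy minorant $V$ of $F$ \emph{excludes} $x$ if $V(x)\geqslant2$, which certifies that $F(x)\geqslant2$.

\subsection{Comparison with functions of two variables}

For $i\neq j$, let $F_{ij}(a,b)=\min\{F(z):z_i=a,\ z_j\leqslant b\}$. These functions appear only in the analysis and are never computed. The next lemma adapts to many labels the approximation of set-functions by directed cuts of Devanur et al.~\cite{devanur}.

\begin{lemma}[Pairwise bounds]
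\label{lem:pairs}
\leavevmode
\begin{itemize}
\item[(a)] For all $x\in\X$, $\ \max_{i\neq j}F_{ij}(x_i,x_j)\leqslant F(x)\leqslant\sum_{i\neq j}F_{ij}(x_i,x_j)$.
\item[(b)] The function $x\mapsto F_{ij}(x_i,x_j)$ is the sum of a non-negative function of $x_i$ and a non-negative combination of indicators of quadrants $\{x_i\geqslant s,\ x_j\leqslant t\}$.
\end{itemize}
\end{lemma}
\begin{proof}
The first inequality in (a) holds by definition. For the second, let $z^{ij}$ attain $F_{ij}(x_i,x_j)$. The point $\bigwedge_{j\neq i}z^{ij}$ is below $x$ and agrees with $x$ in component $i$, so $x=\bigvee_i\bigwedge_{j\neq i}z^{ij}$. Since $F$ is submodular and non-negative, both $F(z\wedge z')$ and $F(z\vee z')$ are at most $F(z)+F(z')$. This gives (a).

If $z$ and $z'$ are feasible for $(a,b)$ and $(a',b')$, then $z\wedge z'$ and $z\vee z'$ are feasible for $(a\wedge a',b\wedge b')$ and $(a\vee a',b\vee b')$. Hence $F_{ij}$ is submodular. It is also non-increasing in $b$. Thus $d(a,t)=F_{ij}(a,t)-F_{ij}(a,t+1)$ is non-negative and non-decreasing in $a$. With $d(-1,t)=0$, statement (b) is the identity
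$$F_{ij}(a,b)=F_{ij}(a,k-1)+\sum_{s=0}^a\sum_{t=b}^{k-2}\big[d(s,t)-d(s-1,t)\big].$$
\end{proof}

\subsection{Excluding a given list of points}

For a non-empty set $Y\subset\X$, let $\mu$ be the marginals of the uniform distribution on $Y$, and write $z_Y=z_\mu$. A \emph{greedy call on $Y$} computes the minorant $V$ of $F$ for an ordering compatible with $\mu$. By Prop.~\ref{prop:ext},
\begin{equation}
\label{eq:call}
\sum_{x\in Y}V(x)=|Y|\,\E F(z_Y).
\end{equation}
This can be far smaller than $\sum_{x\in Y}F(x)$, because $z_Y$ may avoid the quadrants on which $F$ is large. We prevent this by using only the outer layers of a set. For $R\subset\X$, a pair $i\neq j$ and an integer $\lambda\geqslant1$, define the \emph{layer}
$$R^{ij}_\lambda=\big\{x\in R:\ \text{fewer than $\lambda$ points $x'\in R$ have } x'_i>x_i\text{ and }x'_j<x_j\big\}.$$

\begin{lemma}[Layers retain quadrants]
\label{lem:layer}
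Let $Y=R^{ij}_\lambda$ and $\Q=\{x_i\geqslant s,\ x_j\leqslant t\}$. If $|R\cap\Q|\geqslant\lambda$, then $|Y|\,\Pb(z_Y\in\Q)\geqslant\lambda$.
\end{lemma}
\begin{proof}
List $R\cap\Q$ by non-increasing $i$-th component. If $x$ is in the list and $x'\in R$ has $x'_i>x_i$ and $x'_j<x_j$, then $x'$ appears earlier in the list. So the first $\lambda$ points belong to $Y$, and $|Y\cap\Q|\geqslant\lambda$.

Let $\Q'=\{x_i<s,\ x_j>t\}$. For $x\in\Q'$, every $x'\in R\cap\Q$ has $x'_i>x_i$ and $x'_j<x_j$. So $Y\cap\Q'=\varnothing$. Since $z_Y$ has the same marginals as a uniform point of $Y$,
$$|Y|\,\Pb(z_Y\in\Q)\geqslant|\{x\in Y:x_i\geqslant s\}|-|\{x\in Y:x_j>t\}|=|Y\cap\Q|-|Y\cap\Q'|\geqslant\lambda.$$
\end{proof}

\begin{proposition}[Exclusion of a list]
\label{prop:list}
Let $R\subset\X$ have at most $2^\ell$ points. After evaluating $F$ on $R$ and making at most $N=5\kappa n^2(\ell+1)^2$ greedy calls, one either finds a point with $F\leqslant3$ or excludes every point of $R$.
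\end{proposition}
\begin{proof}
Split $R$ into at most $\kappa$ groups, on each of which $D<F\leqslant2D$ for some power of two $D$. We treat the groups separately, so assume that $R$ is one of them.

A \emph{sweep} goes through all ordered pairs $i\neq j$ and all $\lambda\in\{1,2,4,\dots,2^\ell\}$. For each, it makes a greedy call on the layer $R^{ij}_\lambda$ of the current set $R$, and deletes from $R$ the excluded points. It stops if $R$ becomes empty. Let $R'$ be the set left at the end. We claim that the sweep deletes at least $|R'|/6$ points. We may assume that $R'\neq\varnothing$, and we argue in two steps.

\begin{itemize}
\item[(1)] Consider a call on a set $Y$. The point $z_Y$ lies on the evaluated chain, so $F(z_Y)>3$. By \eq{call},
$$\sum_{x\in Y}\big(V(x)-2\big)=|Y|\,\E\big[F(z_Y)-2\big]\geqslant\tfrac13|Y|\,\E F(z_Y).$$
Each term on the left is at most $F(x)\leqslant2D$, and is negative unless $x$ is deleted. The call therefore deletes at least $|Y|\,\E F(z_Y)/(6D)$ points.

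\item[(2)] Fix $(i,j)$, and let $Y_\lambda$ be the layers used for this pair. We show that
\begin{equation}
\label{eq:dom}
\sum_\lambda|Y_\lambda|\,\E\varphi(z_{Y_\lambda})\geqslant\sum_{x\in R'}\varphi(x)
\end{equation}
for both types of function $\varphi$ in Lemma~\ref{lem:pairs}(b). The layer with $\lambda=2^\ell$ is the whole current set, which contains $R'$. This alone gives \eq{dom} when $\varphi$ is a non-negative function of $x_i$. Now let $\varphi$ be the indicator of a quadrant $\Q$, and let $q=|R'\cap\Q|\leqslant2^\ell$. The current set always has at least $q$ points in $\Q$. By Lemma~\ref{lem:layer}, each $\lambda\leqslant q$ contributes at least $\lambda$ to the left side, and the powers of two not exceeding $q$ sum to at least $q$. By linearity, \eq{dom} holds for $\varphi(x)=F_{ij}(x_i,x_j)$.
\end{itemize}

Summing over the pairs and using both inequalities of Lemma~\ref{lem:pairs}(a), we find that the number of deleted points is at least
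$$\frac1{6D}\sum_{i\neq j}\sum_{x\in R'}F_{ij}(x_i,x_j)\geqslant\frac1{6D}\sum_{x\in R'}F(x)\geqslant\frac{|R'|}6 .$$
A sweep thus multiplies $|R|$ by at most $6/7$. Since $(6/7)^5<1/2$, the group is empty after $5(\ell+1)$ sweeps, each of which makes at most $n^2(\ell+1)$ calls.
\end{proof}

\subsection{Halving the set of candidates}
\label{sec:halving}

We now choose the list so that excluding it forces the exclusion of half of all remaining points. This way of passing from a sample to the whole set is familiar from active learning~\cite{klmz}. We use two classical facts (see, e.g.,~\cite{hw,behw}).
\begin{itemize}
\item[--] As $g$ ranges over a vector space of functions of dimension $d$, the sets $\{g>0\}$ have Vapnik--Chervonenkis dimension at most $d$. By Sauer's lemma, they induce at most $(p+1)^d$ subsets on any $p$ points.
\item[--] Suppose that a family of subsets of a finite set $S$ induces at most $\Pi$ subsets on any set of at most $2m$ points, with $m\geqslant16$. Then, with probability at least $1-2\Pi\,2^{-m/4}$, a sample of $m$ independent uniform points of $S$ meets every member of the family with more than $|S|/2$ points.
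\end{itemize}

\begin{theorem}[Nearly linear dependence on the number of labels]
\label{theo:high}
For $0<\eps\leqslant M$, a deterministic algorithm finds an $\eps$-minimizer of $H$ with $O\big(n^4k\log^6(nkM/\eps)\big)$ evaluations. In particular, if $H$ is integer-valued and $M\geqslant1$, it finds an exact minimizer with $O\big(n^4k\log^6(nkM)\big)$ evaluations.
\end{theorem}
\begin{proof}
We first solve the gap problem. Let $\ell$ be the least positive integer with $2^\ell\geqslant20\kappa n^3k(\ell+2)^3$. Let $m=2^\ell$, and take $N$ from Prop.~\ref{prop:list}. Then $\ell=O(\log(nk\kappa))$ and $m=O(\kappa n^3k\ell^3)$.

Let $S$ be the set of points not yet excluded, initially $\X$. Consider the family of sets
$$\{x\in S:\ V_1(x)<2,\dots,V_N(x)<2\},\qquad V_1,\dots,V_N\text{ separable}.$$
Separable functions form a space of dimension at most $nk$ that contains the constants, so we may take $\Pi=(2m+1)^{nkN}$. We have
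$$4\log_2(2\Pi)\leqslant4+20\kappa n^3k(\ell+1)^2(\ell+2)<m,$$
that is, $2\Pi\,2^{-m/4}<1$. Hence some $R\subset S$ with at most $m$ points meets every member of the family with more than $|S|/2$ points. This property does not involve $F$, so $R$ can be found by exhaustive search, without evaluations.

Apply Prop.~\ref{prop:list} to $R$. The points of $S$ that the new minorants do not exclude form a member of the family, and this member is disjoint from $R$. It thus has at most $|S|/2$ points. After at most $n\log_2k+1$ such rounds, $S$ is empty and $F\geqslant2$ is certified. A round costs at most $m+nkN$ evaluations, so the gap problem costs $O(\kappa n^4k\ell^3\log k)$.

To minimize $H$, we maintain a point $u$ and a number $\Delta$ such that $H(u)-H_*\leqslant\Delta$, starting from $u=0$ and $\Delta=M$. While $\Delta>\eps$, we solve the gap problem for
$$F=\frac4\Delta\big(H-H(u)+\Delta\big),$$
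which takes values in $[0,8M/\eps]$, so that $\kappa=\lceil\log_2(8M/\eps)\rceil$ is valid. If we find $x$ with $F(x)\leqslant3$, then $H(x)-H_*\leqslant3\Delta/4$, and we replace $u$ by $x$. If $F\geqslant2$, then $H(u)-H_*\leqslant\Delta/2$. In both cases, we may replace $\Delta$ by $3\Delta/4$. There are $O(\kappa)$ such stages, for a total of $O(\kappa^2n^4k\ell^3\log k)$ evaluations. For integer values, take $\eps=1/2$.
\end{proof}

\section{Continuous domains}
\label{sec:cont}

We now consider a submodular function $H:[0,1]^n\to\rb$, with $n\geqslant2$, such that $|H(x)-H(y)|\leqslant L\|x-y\|_\infty$. In the notation of~\cite[Section 5.1]{bach}, $L=GB$.

\subsection{Upper bounds}

\begin{theorem}[Minimization of Lipschitz submodular functions]
\label{theo:main}
For $0<\eps\leqslant L/2$, an $\eps$-minimizer of $H$ can be found
\begin{itemize}
\item[(a)] with probability at least $1-2^{-n}$, using $O\big(n(L/\eps)^2\log^4(nL/\eps)\big)$ evaluations and $\tO(n^2(L/\eps)^3)$ operations;
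\item[(b)] deterministically, using $O\big(n^4(L/\eps)\log^6(nL/\eps)\big)$ evaluations.
\end{itemize}
\end{theorem}
\begin{proof}
Let $k=\lceil L/\eps\rceil$, and restrict each variable to the points $(2a+1)/(2k)$, $0\leqslant a<k$. The restriction is submodular, we may take $M=L$, and the minimum increases by at most $L/(2k)\leqslant\eps/2$. Apply Theorems~\ref{theo:sto} and~\ref{theo:high} with precision $\eps/2$.
\end{proof}

\subsection{Lower bounds}

Separable functions already force $nL/\eps$ evaluations. The deterministic proof is a dimension count of the kind usual in information-based complexity. The randomized proof follows the relative-entropy method used for adaptive sensing in~\cite{acd}, with the noise built into the function because our evaluations are exact.

\begin{theorem}[Lower bounds]
\label{theo:low}
Let $m=\lfloor L/(400\eps)\rfloor\geqslant8$. Suppose that an algorithm makes at most $q$ evaluations and returns an $\eps$-minimizer of every separable $L$-Lipschitz function on $[0,1]^n$.
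\begin{itemize}
\item[(a)] If it is deterministic, then $q>nm/2-1$.
\item[(b)] If it is randomized and succeeds with probability at least $2/3$, then $q\geqslant c\,nm/\log m$, for an absolute constant $c>0$.
\end{itemize}
The same bounds hold on $\{0,\dots,k-1\}^n$, with $m=k-1\geqslant8$, for functions with values in an interval of length $M$ and $\eps\leqslant M/400$.
\end{theorem}
\begin{proof}
For $1\leqslant a\leqslant m$, let $\tau_a(s)=\max\{0,1-|2ms-2a+1|\}$ be the tent of height one on $[\frac{a-1}m,\frac am]$. For $\xi\in\rb^{n\times m}$, define
$$H_\xi(x)=-\frac1n\sum_{i=1}^n\sum_{a=1}^m\xi_{ia}\tau_a(x_i),\qquad\|\xi\|=\frac1n\sum_{i=1}^n\max_a|\xi_{ia}| .$$
This function is separable, bounded in absolute value by $\|\xi\|$, and $2m\|\xi\|$-Lipschitz. Each evaluation is a linear form in $\xi$. For any fixed $\lambda>0$, rescaling turns the algorithm into one that has error at most $\lambda/100$ whenever $\|\xi\|\leqslant2\lambda$. The same is true in the finite case, where we restrict each variable to $0$ and the $m$ peaks, which does not change the minimum. We treat both cases together.

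For (a), take $\lambda=1$ and suppose that $q\leqslant nm/2-1$. Run the algorithm on the zero function. Consider the symmetric polytope of all $\xi\in[-1,1]^{n\times m}$ such that $H_\xi$ vanishes at the queries and at the output. It is defined by at most $nm/2$ equations, so a vertex $\xi$ has at least $nm/2$ entries equal to $\pm1$. These occupy at least $n/2$ rows. After possibly changing the sign of $\xi$, at least $n/4$ rows contain $+1$, and then $\min H_\xi\leqslant-1/4$. On $H_\xi$, the algorithm receives the same answers and returns a point of value $0$, a contradiction.

For (b), we may assume that $q\leqslant nm$. Let $\lambda=10^4\sqrt{2\log(2m)}$, and let $g\in\rb^{n\times m}$ have independent standard Gaussian entries. Independently for each $i$, let $a_i=0$ with probability $1/2$, and let $a_i$ be uniform in $\{1,\dots,m\}$ otherwise. Obtain $\xi$ from $g$ by adding $\lambda$ to the entry $(i,a_i)$ whenever $a_i\neq0$. Let $b_i$ be the index of the first tent interval that contains the $i$-th component of the output $\hat x$. We bound $p=\frac1n\sum_i\Pb(b_i=a_i)$ from both sides.

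Let $W$ be the fraction of indices with $a_i\notin\{0,b_i\}$. Then $\E W=\frac12-p$, and
$$H_\xi(\hat x)-\min H_\xi\geqslant\lambda W-2\|g\| .$$
Since $\E\|g\|\leqslant\sqrt{2\log(2m)}$, we have $\|g\|\leqslant\lambda/100$ with probability at least $99/100$. On this event $\|\xi\|\leqslant2\lambda$, and success implies $W\leqslant3/100$. Therefore $\E W\leqslant\frac13+\frac1{100}+\frac3{100}$, and $p\geqslant1/8$.

For the upper bound, fix the random bits of the algorithm. By Gram--Schmidt orthogonalization, we may assume that it observes $\langle u^t,\xi\rangle$ for adaptively chosen orthonormal $u^1,\dots,u^q$; a redundant query is replaced by a new direction, which only adds information. Given $(a_1,\dots,a_n)$ and the past answers, the next answer is Gaussian with unit variance and mean $\lambda\sum_{i:a_i\neq0}u^t_{ia_i}$. Let $P_{ia}$ be the joint law of $(a_j)_{j\neq i}$ and the answers, given $a_i=a$. For $a\geqslant1$, the chain rule and $\Pb(a_i=0)=1/2$ give
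$${\rm KL}(P_{i0}\,\|\,P_{ia})=\frac{\lambda^2}2\,\E\Big[\sum_t(u^t_{ia})^2\,\Big|\,a_i=0\Big]\leqslant\lambda^2\,\E\sum_t(u^t_{ia})^2 .$$
These $nm$ divergences sum to at most $\lambda^2q$. By Pinsker's and Jensen's inequalities, and since $\sum_{a=1}^mP_{i0}(b_i=a)=1$,
$$p=\frac1{2nm}\sum_{i=1}^n\sum_{a=1}^mP_{ia}(b_i=a)\leqslant\frac1{2m}+\frac12\sqrt{\frac{\lambda^2q}{2nm}} .$$
This remains true after averaging over the random bits. With $p\geqslant1/8$ and $m\geqslant8$, it yields $q\geqslant nm/(32\lambda^2)$.
\end{proof}

Up to logarithms, Theorem~\ref{theo:main}(a) is thus optimal in $n$ for fixed small $\eps/L$, and Theorem~\ref{theo:main}(b) is optimal in $L/\eps$ for fixed $n$. On finite domains, Theorem~\ref{theo:sto} is optimal in all parameters, again up to logarithms, whenever $\eps\leqslant M/400$ and $k\geqslant(M/\eps)^2$.

\section{Discussion}

A Lipschitz submodular function on a box can be minimized at the rate $\tO(n/\eps^2)$ previously known only for set-functions, because the variation of the subgradients is controlled by the values at the corners of the box. The dependence on the precision can be brought down further to the optimal $1/\eps$, at a polynomial price in the dimension. Three questions remain open:

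\begin{itemize}
\item[--] \textbf{Joint dependence on dimension and precision}: our upper and lower bounds differ by a factor $\min\{L/\eps,n^3\}$, up to logarithms. We do not know whether a single algorithm can use $\tO(nL/\eps)$ evaluations.

\item[--] \textbf{Running time at high precision}: the only step of Theorem~\ref{theo:high} that is not efficient is the handling of the remaining candidates, from which the list $R$ is chosen. A convex relaxation of that set might give a polynomial-time version.

\item[--] \textbf{Exact minimization with real values}: the bounds of~\cite{jiang,ene} do not depend on the size of the function values, whereas Theorem~\ref{theo:high} depends on $\log(M/\eps)$. A natural target is an exact algorithm with $\tO(n^2k)$ evaluations, that is, $k$ times the best known bound for set-functions.
\end{itemize}

\end{document}
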